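# Staggered Hashing for Polynomial-Time Slepian-Wolf and Gaussian Wyner-Ziv Coding near the Square-Root Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized linear codes with polynomial-time design, encoding, and decoding are constructed for Slepian-Wolf (SW) coding of memoryless binary sources and for binary-input symmetric channels. For large block length $n$ and error probability $\epsilon\ge n^{-K}$, with $K$ fixed, the rate gap is $O\big(\sqrt{\log(\epsilon^{-1}\log n)/n}\big)$. Dithered scalar lattices then give the same gap for quadratic Gaussian Wyner-Ziv (WZ) coding, where $\epsilon$ is the probability of excess distortion. If $\epsilon\le1/\log n$ and the dispersion is positive, this gap is optimal up to a constant factor among codes of any complexity. With decoder feedback, the expected SW communication in both directions together exceeds the conditional entropy by only $o(\sqrt n)$ bits. Running times assume unit-cost real arithmetic, and the constants are large.

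## I. Introduction

Compression with side information at the decoder is governed by the SW and WZ theorems [1], [2]. The Gaussian WZ curve can be reached with nested lattices [3] or with polar codes and polar lattices [4], [5]. Şener, Kramer, Shamai, and Xu [6] proved that a dithered scalar lattice with probabilistic shaping suffices, and simulated the probability of excess distortion with short polar codes; see also [7]. Their work raises the question of how much of the finite-length loss is forced by efficient decoding.

One line of work ignores complexity. The best rate gap is then of order $\sqrt{\log(1/\epsilon)/n}$; see [8], [9] for channels and [10] for second-order WZ rates.

A second line uses polar codes with large kernels. For each $\beta>0$, these achieve the gap $n^{-1/2+\beta}$ on erasure channels [11], binary-input symmetric channels [12], and discrete memoryless channels [13]; source coding is treated in [14]. To our knowledge, polynomial-time codes with a gap of the optimal order were known only for erasure-type models, where Gaussian elimination is an optimal decoder.

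This paper replaces the factor $n^\beta$ by a constant for $n^{-K}\le\epsilon\le1/\log n$, and by $O(\sqrt{\log\log n})$ for fixed $\epsilon$. The idea is as follows. Successive decoding splits $m$ bits into subproblems of sizes $m_j$, and each subproblem needs a margin of order $\sqrt{m_j}$. In the analyses of polar codes, the sum of the margins grows at every step. We overlap consecutive decoding steps in time, so that several subproblems can be merged. The sum then decreases geometrically.

Several ingredients are borrowed. Random kernels are used in [11]–[13], staggered blocks in [15], and tree-structured merging in [16]. Code design by degrading and upgrading follows [17]. Shaping and binning are linked by chaining [18] with a stack, as in bits-back coding [19]. The new steps are Lemmas 3 and 4.

Sec. II states the results and collects tools. Sec. III develops the decoding step, and Sec. IV iterates it. Sec. V treats Gaussian sources, and Sec. VI concludes.

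## II. Preliminaries

### A. Notation

Logarithms are base 2, $h_2$ is the binary entropy function, and TV is total variation distance. The *surprisal* of an outcome is minus the logarithm of its probability. Outside Sec. V, $C$ and $c$ are positive absolute constants that may change from line to line.

Fix $K\ge1$, let $n$ be sufficiently large, and let $n^{-K}\le\epsilon\le1/4$. Define
$$\xi=\log\frac{\log n}{\epsilon},\qquad \rho=n^{1/2-1/\log\log n},\qquad v_0=(\log n)^{-8},$$
$$\eta=n^{-K-5},\qquad \lambda=\lceil2\log(1/\eta)\rceil .$$
Observe that $\rho$ times any power of $\log n$ is $o(\sqrt n)$. "Polynomial time" means $n^{O(K)}$ operations. Real arithmetic, elementary functions, and samples from the source model have unit cost.

### B. Bit Sources and Results

Consider a bit $U$ with side information $Y$. Let $q\le1/2$ be the posterior probability of the less likely value, called the *crossover*. Let the *noise* $W$ be the modulo-2 sum of $U$ and its more likely value. For linear codes, only the law $\pi$ of $q$ matters. Define
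$$H(\pi)=\mathrm E[h_2(q)],\qquad v(\pi)=\min\big(\mathrm E\sqrt{2q},\ \mathrm E\sqrt{1-2q}\big).$$
Thus $H(\pi)=H(U|Y)$ and $\min(H(\pi),1-H(\pi))\le2v(\pi)$. We write $(\mathbf q,\mathbf W)$ for $m$ independent and identically distributed (i.i.d.) copies of $(q,W)$.

**Theorem 1.** Let $m\le n$ and $\max(v(\pi),v_0)\le v\le1$. Set $r=C\sqrt{mv\xi}+\rho$. A randomized polynomial-time design produces the following binary matrices and polynomial-time algorithms.

(a) *Binning:* a matrix $T$ with $\lceil mH(\pi)+r\rceil$ rows, and a decoder that recovers $\mathbf W$ from $(\mathbf q,T\mathbf W)$ with error probability at most $\epsilon$.

(b) *Shaping:* a matrix $T'$ with $\max(0,\lfloor mH(\pi)-r\rfloor)$ rows, and a sampler. Given $\mathbf q$ and an independent uniform $\mathbf s$, the sampler outputs $\hat{\mathbf W}$, which solves $T'\hat{\mathbf W}=\mathbf s$ or is a failure symbol. The pair $(\mathbf q,\hat{\mathbf W})$ is within TV $\epsilon$ of $(\mathbf q,\mathbf W)$.

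The probabilities include the randomness of the design.

For a binary-input symmetric channel, $(\mathbf q,\mathbf W)$ is independent of the input if ties are broken at random. For $m=n$, the null space of $T$ is therefore a channel code with rate within $C\sqrt{\xi/n}$ of capacity.

For $\epsilon\le1/\log n$ we have $\xi\le2\log(1/\epsilon)$. The gap then has the optimal order for each channel of positive dispersion [9]. The same holds for SW coding if the conditional surprisal has positive variance. Indeed, a code with $\ell$ bits has $\epsilon\ge\Pr[-\log P(U^n|Y^n)>\ell+s]-2^{-s}$, and Cramér's moderate deviation theorem applies with $s=\log(1/\epsilon)$.

**Theorem 2.** Suppose the encoder holds $n$ independent bits whose laws, with crossovers $q_1,\dots,q_n$, are known only to the decoder. There is a polynomial-time protocol with shared randomness and decoder feedback that recovers the bits with error probability at most $n^{-K}$. The expected number of bits sent in both directions together is at most $\sum_ih_2(q_i)+\rho$.

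**Theorem 3.** Let $X^n=Y^n+Z^n$, where $Z^n$ is i.i.d. $\mathcal N(0,\sigma_z^2)$ and independent of the decoder's side information $Y^n$. Fix $0<\mathcal D<\sigma_z^2$ and let $\Delta=\|X^n-\hat X^n\|^2/n$. There is a fixed-length polynomial-time WZ code with shared randomness and without feedback such that $\Pr[\Delta>\mathcal D]\le\epsilon$ and
$$R\le\frac12\log\frac{\sigma_z^2}{\mathcal D}+C'\sqrt{\xi/n},$$
where $C'$ depends only on $\sigma_z^2/\mathcal D$. Conversely, every fixed-length code with $\Pr[\Delta>\mathcal D]\le\epsilon$ has
$$R\ge\frac12\log\frac{\sigma_z^2}{\mathcal D}+c\sqrt{\log(1/\epsilon)/n}.$$

### C. Concentration

Let $\psi(z)=z^2e^{|z|/20}$. If the $X_i$ are independent and $\sum_i\mathrm E\psi(X_i)\le V$, then Chernoff's bound with $e^z\le1+z+z^2e^{|z|}/2$ gives
$$\Pr\Big[\Big|\sum\nolimits_i(X_i-\mathrm EX_i)\Big|\ge y\Big]\le2e^{-c\min(y^2/V,\,y)}.\tag{1}$$
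The surprisal $\imath$ of a bit with crossover $q$ satisfies
$$\mathrm E[\psi(\imath)|q]\le C\sqrt{2q},\qquad \mathrm E[\psi(\imath-1)|q]\le C\sqrt{1-2q}.\tag{2}$$

**Lemma 1.** Consider $g\le n$ i.i.d. lists of $w$ numbers each. Let $\hat F(x)$ be the fraction of all the numbers that exceed $x$, and let $F=\mathrm E\hat F$. Define $\gamma(u)=\arcsin\sqrt u$. For $\zeta\ge1$, except with probability $Cw2^{-\zeta}\log n$, we have
$$\sup_x|\gamma(\hat F(x))-\gamma(F(x))|\le C\sqrt{\zeta/g}.\tag{3}$$

*Proof.* Let $\hat G$ be the empirical distribution function of $g$ uniform variables. Then $(\hat G(u)-u)/(1-u)$ is a martingale in $u$. Apply Doob's inequality and the binomial Chernoff bound at $u=2^{-i}$ for $1\le i\le\lceil\log n\rceil$, and do the same for $1-u$. The quantile transform gives
$$|\hat F-F|\le C\big(\sqrt{F(1-F)\zeta/g}+\zeta/g\big)$$
for each position in the lists. By concavity, this bound also holds for the average over positions. It follows that the unit vectors $(\sqrt{\hat F},\sqrt{1-\hat F})$ and $(\sqrt F,\sqrt{1-F})$ are within distance $C\sqrt{\zeta/g}$, which gives (3). ∎

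### D. Random Hashing

Let $\mathbf W$ have any law $Q$ on $\mathbb F_2^\ell$, and let $k$ be its surprisal. To *hash* $\mathbf W$ means to form $S=G\mathbf W$, where $G$ is an independent, uniform, invertible matrix. Conditional laws are always given $G$.

Let $S^h$ be the first $h$ bits of $S$. It is empty if $h\le0$ and equals $S$ if $h\ge\ell$. Two distinct words have the same $h$-prefix with probability at most $2^{-h}$. Let $q_i$ and $\imath_i$ be the crossover and surprisal of $S_i$ given $S^{i-1}$.

**Lemma 2** (standard; cf. [20]). Let $s\ge0$.

(a) For $h\le\ell$, the expected TV of $S^h$ from uniform is at most $\Pr[k<h+2s]+2^{-s}$. This also bounds $\mathrm E[1/2-q_i]$ for $i\le h$.

(b) With probability at least $1-2^{-s}$, no word other than $\mathbf W$ has surprisal at most $h-s$ and prefix $S^h$. Hence $\mathbf W$ can be guessed from $S^h$ with error probability at most $\Pr[k>h-s]+2^{-s}$. This also bounds $\mathrm E q_i$ for $i>h$.

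*Proof.* For (a), restrict $Q$ to the words of probability at most $2^{-h-2s}$. The variances of the resulting $2^h$ prefix masses sum to at most $2^{-h-2s}$. Now use Cauchy-Schwarz and restore the omitted mass. For (b), take a union bound over at most $2^{h-s}$ words. ∎

The next lemma shows that the hashed bits change from uniform to known with a bounded total deviation from a step. Set $\imath_h=1$ for $h\le0$ and $\imath_h=0$ for $h>\ell$.

**Lemma 3.** Let $e_h=\imath_h-1\{h\le k\}$. For all $Q$ and $\ell$, we have $\sum_{h\in\mathbb Z}\mathrm E\psi(e_h)\le C$.

*Proof.* The terms with $h\le0$ vanish. Those with $h>\ell$ contribute at most $C$, because $\Pr[k\ge\ell+j]\le2^{-j}$.

Let $h_0=\min(\lfloor k\rfloor,\ell)$ and $\Gamma=2^{h_0}P(S^{h_0})$. The collision bound gives $\mathrm E[\Gamma|\mathbf W]\le2^{h_0-k}+1\le2$. The products $\prod_{i\le h}(1+2^{\imath_i-1})/2$, for $0\le h\le\ell$, form a nonnegative supermartingale. Their maximum $M^*$ thus satisfies $\Pr[M^*\ge y]\le1/y$, so $\mathrm E\sqrt{M^*}\le2$.

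Let $f(z)=(2^{z/2}+2^{-z/2})/2$. Since $\sum_{h\le h_0}e_h=-\log\Gamma$, we have
$$\prod\nolimits_{h=1}^{h_0}f(e_h)\le M^*\sqrt\Gamma .$$
If $h_0<\ell$, the $e_h$ with $h_0<h\le\ell$ are nonnegative and sum to $k-h_0+\log\Gamma\le1+\log\Gamma$. Using $f(z)\le2^{z/2}$ for $z\ge0$, we obtain
$$\Pi:=\prod\nolimits_{h=1}^{\ell}f(e_h)\le\sqrt2\,M^*(1+\Gamma).$$
Cauchy-Schwarz gives $\mathrm E\Pi^{1/4}\le3$. Since $f\ge1$, it follows that $\sum_{h=1}^\ell\mathrm E[f(e_h)^{1/4}-1]\le2$. Finally, $\psi\le C(f^{1/4}-1)$ because $(\ln2)/8>1/20$. ∎

## III. Staggered Hashing

### A. One Decoding Step

Let $B$ be a large even absolute constant, chosen at the end of this section. The constants $C,c$ in this section do not depend on $B$.

**Lemma 4.** Let $\pi$ have finite support of size at most $n+1$, and let $\max(v(\pi),v_0)\le v\le1$. In polynomial time one can choose a *layout*, described by at most $(\log n)^3$ bits, that has the following properties with probability at least $1-\eta$.

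The layout specifies a group size $N\le(\log n)^{13}$. Let $m\le n$ be a multiple of $N$. Split $m$ i.i.d. noise bits into groups and apply an independent random invertible linear map to each group. The output bits are arranged in ordered *batches*. Each output bit has an estimated probability $\tilde p$, with crossover $\tilde q$. This estimate is computed in polynomial time from its group's input crossovers, map, and earlier batches.

1. There is a second order of the bits whose exact conditional probabilities $p$ satisfy $\mathrm E|p-\tilde p|\le\eta$. Each $\tilde p$ uses only bits that are earlier in both orders.
2. Each batch is *frozen* ($\mathrm E[1/2-\tilde q]\le\eta$ for its bits), *determined* ($\mathrm E\tilde q\le\eta$), or *open*. At most $J=(\log n)^4$ batches are open.
3. Open batch $j$ has $m_j\le m/2$ bits. Its crossovers form i.i.d. lists of a common length at most $B^4$. Their average law $\pi_j$ satisfies $v(\pi_j)\le v_j$ for explicit numbers $v_j\ge v_0$, and
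$$\sum\nolimits_j\sqrt{m_jv_j}\le2^{-20}\sqrt{mv}.\tag{4}$$

The *model* is the law obtained by drawing the batches in order, with independent bits of probabilities $\tilde p$ within each batch. By property 1 and a bit-by-bit coupling, the model is within TV $m\eta$ of the true law, jointly with the crossovers and maps. The chain rule and $|h_2(p)-h_2(\tilde p)|\le2\sqrt{|p-\tilde p|}$ give
$$\Big|\sum\nolimits_{\text{bits}}\mathrm Eh_2(\tilde q)-mH(\pi)\Big|\le2m\sqrt\eta.\tag{5}$$

The rest of this section proves the lemma. Set
$$\nu=B^8\lambda,\qquad\omega=\sqrt{\lambda\nu}=B^4\lambda .$$
All hashes are independent, and all conditional laws are given the input crossovers and the hash matrices.

### B. Merging Tree

We first collect the fluctuations of many bits in one word of at most $\nu$ bits. Let $d$ be the largest integer with $2^dv\le\nu^2/B^2$. Place $2^d$ noise bits at the leaves of a binary tree, and view each leaf as a one-bit word.

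A node at level $i\ge1$ concatenates its children's words and hashes the result. Let $c_i$ be the number of low bits, defined next, that were produced strictly below this node. Set $b_i=\lceil2^iH(\pi)\rceil-c_i$. Hash bit $h$ is *low* if $h\le b_i-\nu/2$ and *high* if $h>b_i+\nu/2$. The remaining bits form the node's word.

We reveal the low bits from level 1 up to level $d$, then the root words, and then the high bits from level $d$ down to level 1. A batch consists of one low or high position at one level, taken over all nodes of that level in all trees.

Disjoint subtrees are independent, and they affect higher levels only through their words. The bits of such a batch are thus conditionally independent, and their crossovers are i.i.d. Their probabilities are computed exactly with tables of size $2^{2\nu}$: multiply the children's tables, condition on the known bits, and marginalize.

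Assign to each node the sum of two errors. The first is the expected TV of its low part from uniform, given the low bits below. The second is the error probability of guessing its high part from its word and all low bits of its subtree. Let $\beta_i$ be the total of these errors over a subtree of level $i$, and let $x_i=\nu/\sqrt{2^iv}\ge B$. We claim
$$\beta_i\le Ce^{-cx_i^2}+2^{-\lambda}.\tag{6}$$

To see this, let $\bar k$ be the surprisal of the node's $2^i$ leaves. By (1) and (2),
$$\Pr\big[|\bar k-2^iH(\pi)|>\nu/8\big]\le2e^{-cx_i^2}+2e^{-c\nu}.$$
The chain rule splits $\bar k$ into three surprisals: that of the $c_i$ low bits below the node, that of the children's words, and that of the high bits below the node. Call the middle term $k$.

The low bits are within expected TV $2\beta_{i-1}$ of uniform. The first term is therefore within 1 of $c_i$, except with probability $6\beta_{i-1}$. The high bits can be guessed with error probability $2\beta_{i-1}$, so the last term is at most 1, except with probability $4\beta_{i-1}$. Outside these three events, $|k-b_i|\le\nu/4$. Lemma 2 with $s=\nu/8$ now gives
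$$\beta_i\le22\beta_{i-1}+4e^{-cx_i^2}+Ce^{-c\nu},\qquad\beta_0=0.$$
We have $x_{i-j}^2=2^jx_i^2$ and $d=O(\log\log n)$, so (6) follows for large $B$.

If $2^iv\le1$, then $x_i\ge\nu$, and the batches of level $i$ are frozen or determined. The other levels are declared open. Each has at most $2\nu$ batches of size $m/2^i\le mv$, with $v(\pi_j)\le\sqrt{2\beta_i}$. Hence
$$\sum_{\text{tree batches}}\sqrt{m_jv(\pi_j)}\le\sqrt{mv}\sum_{i\text{ open}}2x_i(2\beta_i)^{1/4}\le\frac CB\sqrt{mv}.\tag{7}$$
The last step holds because the $x_i$ of the open levels form a geometric sequence in $[B,\nu]$. The number of root words is
$$m'=m/2^d\le2B^2mv/\nu^2.\tag{8}$$

### C. Staggered Slots

A group consists of $\lambda\nu$ trees, so $N=\lambda\nu2^d$. Assign each delay $o\in\{1,\dots,\nu\}$ to $\lambda$ of its root words. Hash each root word, and put its $h$-th hash bit in *slot* $t=o+h$. There are $2\nu$ slots, some possibly empty.

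Given the low bits and the earlier slots, slot $t$ has a product law $Q_t$ that the tables provide exactly. Let $k_t$ be its surprisal. Up to an additive constant, $k_t$ is a sum of $\lambda\nu$ independent terms $\imath_h$, and each index $h$ occurs at most $\lambda$ times. Thus (1) gives
$$\Pr[|k_t-\mathrm Ek_t|\ge x\omega]\le Ce^{-cx}.\tag{9}$$

Consecutive slots have nearly the same fluctuation. In the notation of Lemma 3,
$$\imath_h-\imath_{h-1}=e_h-e_{h-1}-1\{h-1\le k<h\},$$
so $\sum_h\mathrm E\psi((\imath_h-\imath_{h-1})/3)\le C$. By (1) with $V=C\lambda$, except with probability $2^{-\lambda}$,
$$|(k_t-\mathrm Ek_t)-(k_{t-1}-\mathrm Ek_{t-1})|\le C\lambda.\tag{10}$$
The gain will come from $\lambda$ being much smaller than $\omega$.

Choose integers $\mu_t$ within 1 of $\mathrm Ek_t$. By (1), averaging polynomially many simulated groups achieves this for all $t$ with probability at least $1-\eta$. This is the only random part of the layout.

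Now hash each slot. Give the $h$-th hash bit of slot $t$ the *time*
$$\tau=Lt+h-\mu_t,\qquad L=C_1\lambda,$$
and define the slot's *finishing time* $\theta_t=Lt+k_t-\mu_t$. By (10), an absolute integer $C_1$ can be chosen so that, except with probability $2\nu2^{-\lambda}$,
$$\theta_t\ge\theta_{t-1}+4\lambda\quad\text{for all }t.\tag{11}$$
We reveal the root words by revealing these bits in order of time. The second order in Lemma 4 instead reveals them slot by slot.

### D. Computing the Probabilities

A slot can have $\lambda\nu$ bits, which is too many for exhaustive search. We use linear algebra instead.

Call a position of $Q_t$ *balanced* if its probability lies in $[1/4,3/4]$, and let $a$ be the number of balanced positions. Call a word *regular* if its surprisal is at least $a-C_0\lambda$ on the balanced positions and at most $C_0\lambda$ on the others.

For a suitable absolute integer $C_0$, the true slot is regular except with probability $2^{1-\lambda}$. To see this, let $\chi(p)=\mathrm E[\psi(\operatorname{dist}(\imath,\{0,1\}))|p]$ for a bit of probability $p$. By Lemma 3, the means of $\chi$ sum to at most $C\lambda$ over a slot. The contribution of the less likely value to $\chi$ shows that
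$$\mathrm E[2^{1-\imath}|p]=1+(2p-1)^2\le1+C\chi(p)$$
for balanced bits, and that $\mathrm E[e^{\imath/20}|p]\le1+C\chi(p)$ for the other bits. Multiply these bounds over the independent root words and apply Markov's inequality.

Let $h^*=a-(C_0+2)\lambda$. If $h\ge h^*$, we can list all regular words with a given $h$-prefix of the hash. First, a depth-first search lists the at most $2^{C_0\lambda}$ admissible patterns on the unbalanced positions. For each pattern, solve the linear equations for the balanced positions. The null space has expected size at most $1+2^{a-h}$. We abort if it is $2^\lambda$ times larger than this, which has probability at most $2^{-\lambda}$. The time is polynomial.

The estimate $\tilde p$ for bit $h$ of slot $t$, with time $\tau$, is computed as follows.

- For $s=1,\dots,t-1$, compute $Q_s$ from the slots already decoded. Seek a unique regular word that agrees with the hash bits of slot $s$ before time $\tau$ and has finishing time at most $\tau-1-\lambda$. No such word exists if the prefix length is below that slot's $h^*$; otherwise use the list.
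- If a search fails, a list is aborted, or $h\le h^*$ for slot $t$, set $\tilde p=1/2$.
- Otherwise, use the list to compute the probability of the bit under $Q_t$, conditioned on regularity and on the first $h-1$ hash bits. Use $1/2$ if this is undefined.

We verify property 1. Let $\mathcal E$ be the event that $\theta_s>\tau-1-\lambda$ for some $s<t$. This event is determined by the earlier slots. By Lemma 2(b), except with probability $C\nu2^{-\lambda}$, the search fails on $\mathcal E$ and returns all earlier slots correctly on its complement.

On $\mathcal E$, (11) implies $\theta_t\ge\tau+2\lambda$, that is, $k_t\ge h+2\lambda$. Lemma 2(a), conditioned on the earlier slots, gives
$$\mathrm E\big[1_{\mathcal E}\,|p-1/2|\big]\le C\nu2^{-\lambda}.$$

Now suppose the earlier slots are correct. If $h\le h^*$, every regular word has surprisal at least $h+2\lambda$, so Lemma 2(a) applies again. If $h>h^*$, conditioning on regularity changes $p$ by at most the posterior probability of an irregular word, whose mean is at most $2^{1-\lambda}$. In total,
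$$\mathrm E|p-\tilde p|\le C\nu2^{-\lambda}\le\eta/2.$$

### E. Batch Sizes

The *class* of bit $h$ of slot $t$ is
$$x=\lfloor(h-\mu_t)/\omega\rfloor=\lfloor(\tau-Lt)/\omega\rfloor.$$
A batch consists of all bits, in all groups, with the same time and class. For large $B$ we have $\omega\ge L$, so each group contributes at most $\lceil\omega/L\rceil\le\min(2\omega/L,B^4)$ bits to a batch. The groups are i.i.d.

Lemma 2 with $s=|x|\omega/8$ and (9) give $\mathrm Eq\le Ce^{-c|x|}$ for $x\ge0$, and $\mathrm E[1/2-q]\le Ce^{-c|x|}$ for $x<0$. The batches with $|x|>C\lambda$ are thus determined or frozen. The others are declared open and satisfy $v(\pi_j)\le Ce^{-c|x|}+\sqrt\eta$.

Each class occurs at no more than $3\nu L$ times, and there are $m'/\omega^2$ groups. Therefore
$$\sum_{\text{slot batches}}\sqrt{m_jv(\pi_j)}\le C\nu L\sqrt{\frac{2\omega}{L}\cdot\frac{m'}{\omega^2}}\overset{(a)}{\le}CB\sqrt{\frac L\omega}\sqrt{mv}\overset{(b)}{\le}\frac CB\sqrt{mv},\tag{12}$$
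where $(a)$ uses (8) and $(b)$ uses $L/\omega=C_1/B^4$.

Let $v_j$ be the larger of $v_0$ and the bound on $v(\pi_j)$ used in (7) or (12). There are $O(\log^3n)$ open batches, each with $m_j\le mv$. Imposing $v_j\ge v_0$ thus adds only $o(\sqrt{mv})$ to the sums. Choosing $B$ large gives (4) and proves Lemma 4. ∎

## IV. Binning and Shaping

### A. Coding a Batch

Without feedback, the code for an open batch must be fixed before its crossovers are known. These crossovers are also dependent within each list. We handle both issues by coding for a slightly worse i.i.d. source.

Suppose batch $j$ has $g\ge m_j/B^4$ lists, and let $\delta$ be the right side of (3). Let $F$ be the tail function of $\pi_j$. During the design, simulate the batch once and record its empirical tail $F^\circ$. Define a law $\pi_j^*$ on $[0,1/2]$ with finite support by
$$\gamma(F^*(x))=\min\{\gamma(F^\circ(x))+3\delta,\ \gamma(1)\},\qquad0\le x<1/2.\tag{13}$$
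The batch is permuted uniformly at random and encoded with a binning code for $\pi_j^*$.

The decoder draws $m_j$ i.i.d. values from $\pi_j^*$ and matches them by rank with the actual crossovers. Suppose (3) holds for the actual batch, the simulated batch, and this new sample. By (13), every new value is then at least its partner. The decoder adds independent noise to raise each crossover to its new value, and updates the syndrome.

Under the model, and outside the failure of (3), the permuted result can be coupled to equal an i.i.d. source with law $\pi_j^*$. The decoder for $\pi_j^*$ thus recovers the total noise, and the added noise is removed.

For shaping, replace (13) by $\gamma(F^*)=\max\{\gamma(F^\circ)-3\delta,0\}$. The new values are then at most their partners. Each noise bit is the sum of a bit with the new crossover and an independent extra bit. The encoder draws the extra bits privately and calls the sampler for $\pi_j^*$ with the correspondingly shifted syndrome, which is still uniform.

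In both cases, if (3) holds for the simulation, then $|\gamma(F^*)-\gamma(F)|\le4\delta$. Hence
$$|F^*-F|\le C\big(\delta\sqrt{F(1-F)}+\delta^2\big).$$
For a continuous monotone $f$ from $[0,1/2]$ onto $[0,1]$, integration by parts and Jensen's inequality give
$$|\mathrm E_{\pi_j^*}f-\mathrm E_{\pi_j}f|\le C\Big(\delta\sqrt{\min(\mathrm E_{\pi_j}f,\,1-\mathrm E_{\pi_j}f)}+\delta^2\Big).$$
Take $f=h_2$, $f=\sqrt{2q}$, and $f=\sqrt{1-2q}$. If $m_j\ge m_0:=(\log n)^{30}$ and $\zeta\le(\log n)^2$, then $\delta^2=o(v_0)$, and we obtain
$$m_j|H(\pi_j^*)-H(\pi_j)|\le C\sqrt{m_jv_j\zeta},\qquad v(\pi_j^*)\le3v_j.\tag{14}$$

### B. Recursion and Rate

We now prove Theorem 1. Regard the input as an open batch of depth 0. A batch with fewer than $m_0$ bits is *small*. It is sent in full for binning, and drawn privately for shaping.

A large batch of depth $i$ is treated as in Sec. IV-A with
$$\zeta_i=\log(1/\epsilon)+6(i+1)\log\log n\le6(i+1)\xi.$$
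To code for $\pi_j^*$, apply Lemma 4 with parameter $\min(3v_j,1)$ and proceed as follows.

- The fewer than $N$ bits that do not fill a group are treated as a small batch.
- Frozen bits become syndrome bits.
- Determined bits are set to their more likely values.
- Open batches have depth $i+1$ and are coded recursively.

All syndrome bits are linear functions of the input. The depth is at most $\log n$, and each depth holds at most $n$ bits. All algorithms therefore run in polynomial time.

By (4), the large batches of depth $i$ satisfy
$$\sum\nolimits_j\sqrt{m_jv_j}\le2^{-18i}\sqrt{mv}.\tag{15}$$
Every term is at least 1, so their number is at most $\min(J^i,2^{-18i}\sqrt n)$. With $\vartheta=4/\log\log n$ we have $J^\vartheta=2^{16}$. The total number of large batches is thus at most
$$\sum\nolimits_iJ^{i\vartheta}\big(2^{-18i}\sqrt n\big)^{1-\vartheta}\le2n^{1/2-2/\log\log n}.\tag{16}$$

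*Error probability.* Lemma 1 is used three times per large batch. Its failure probabilities sum to at most
$$C\log n\sum\nolimits_iJ^i2^{-\zeta_i}\le\epsilon/4.$$
Bad layouts, passages between the true law and the model, and frozen and determined bits contribute at most $n\eta(\log n)^C\le\epsilon/4$. For binning, add these errors while assuming that all earlier batches are correct. For shaping, add them in a batch-by-batch coupling. Both totals are at most $\epsilon$.

*Number of rows.* Suppose all layouts and design simulations succeed. By (5), each decoding step conserves entropy up to a negligible amount. Its frozen and determined bits, leftover bits, and small batches lose at most $(\log n)^C$ bits. By (16), these losses total at most $\rho$. By (14) and (15), the changes of law lose at most
$$\sum\nolimits_iC2^{-18i}\sqrt{mv\zeta_i}\le C\sqrt{mv\xi}.$$
Append zero rows to $T$ as needed. Delete surplus rows of $T'$ and let the sampler draw their syndrome bits privately. If a design misses the row bound, declare failure; this event has already been counted. Theorem 1 follows. ∎

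### C. Decoder Feedback

We prove Theorem 2. Feedback makes the change of law unnecessary. For a large batch of $m$ bits, the decoder lets $\pi$ be the empirical law of its actual crossovers and sets $v=\max(v(\pi),v_0)$. It computes a layout and sends it to the encoder. Both parties permute the batch at random and proceed as in Sec. IV-B, now using the actual crossovers at every depth.

The crossovers of a group are sampled without replacement. Since $N^2/m\to0$, their law is at most twice the product law $\pi^N$. The bounds in Lemma 4 concern expectations of nonnegative functions of one group, so they increase by at most a factor of two. The chain rule holds for each fixed permutation, so (5) also holds up to a constant factor.

By Jensen's inequality and (4), (15) holds in expectation under the model. Hence so does (16). Each large batch costs at most $(\log n)^C$ bits above entropy, including its layout. The error probability is at most $n\eta(\log n)^C\le n^{-K}$. At most $n(\log n)^C$ bits are sent in every case, so passing from the model to the true law has a negligible effect on the mean. The expected excess is at most $\rho$. ∎

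## V. Gaussian Models and Quantization

We prove Theorem 3. Scale so that $\sigma_z=1$. Constants in Secs. V-A to V-D may depend on $\mathcal D$. A quantity is *negligible* if it decays faster than every power of $n$.

### A. Scalar Lattice and Dithering

We use the scalar structure of [6]. Let $A=\log n$, and let $M=2^b$ be the least power of two with $M\ge(\log n)^2$. The alphabet $\mathcal U$ consists of the midpoints of $M$ equal cells of $[-A/2,A/2)$, and $\bmod A$ reduces to this interval. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and define
$$P_\sigma(u|x)\propto\varphi_\sigma((u-x)\bmod A),\qquad u\in\mathcal U.$$

For $\sigma$ bounded away from zero and infinity, Poisson summation shows that the normalizing sum is $M/A$ up to a negligible relative error. If $x$ is uniform, then $U$ is uniform and independent of $(U-x)\bmod A$; see [6, Sec. III-B]. The latter variable is within negligible TV of $\mathcal N(0,\sigma^2)$. Up to a negligible error, the entropy of $U$ given $x$ is
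$$\log(M/A)+\tfrac12\log(2\pi e\sigma^2).\tag{17}$$

Set $\sigma_d^2=\mathcal D/(1+C\sqrt{\xi/n})$ and $\alpha^2=1-\sigma_d^2$. With i.i.d. uniform dithers $D$, define
$$X'=(\alpha X+D)\bmod A,\qquad Y'=(\alpha Y+D)\bmod A.$$
The encoder's target law is $P_{\sigma_d}(u|x')$. The decoder outputs
$$\hat X=Y+\alpha\big((U-Y')\bmod A\big).$$
Under the target law, $U$, $Z$, and $\tilde Z=(U-X')\bmod A$ are independent, and $(U-Y')\bmod A=(\tilde Z+\alpha Z)\bmod A$. Since $\sigma_d^2+\alpha^2=1$, the pair $(Y',U)$ is within negligible TV of the pair defined by $P_1(u|y')$. We design the binning codes for this second pair.

### B. Bit Levels

Label $\mathcal U$ naturally and process the most significant bit first. Level $j$ chooses between two adjacent intervals of length $a_j=A2^{-j}$. Let $H_j^{\rm e}$ and $H_j^{\rm d}$ be its entropies under the encoder and decoder laws, given the earlier levels. The Markov chain $U\leftrightarrow X'\leftrightarrow Y'$ gives $H_j^{\rm d}\ge H_j^{\rm e}$ up to a negligible error.

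For $a_j\ge1$, guess the bit from the interval that contains $x'$ or $y'$. An error requires the noise to cross an interval boundary, so $\mathrm Eq\le C/a_j$. For $a_j<1$, the mean of $1/2-q$ is at most the TV between the noise and its cyclic shift by $a_j$, which is at most $Ca_j$. For both laws, Theorem 1 therefore applies with
$$v\le C\min(a_j,1/a_j)^{1/2}.\tag{18}$$
We also have $H_j^{\rm e}\le Ca_j^{-1/2}$ for $a_j\ge1$.

### C. Chaining

The encoder keeps its message on a stack. For a set $I$ of sample indices, the procedure $\mathrm{Enc}(j,I)$ has three steps.

1. Pop as many bits as the shaping code for level $j$ on $I$ has rows. Add fresh shared random bits to them. Use the result as the syndrome to draw level $j$ on $I$.
2. If $j<b$, call $\mathrm{Enc}(j+1,I)$. When $a_j<1$ and $4$ divides $j$, replace this call by consecutive calls on the two halves of $I$.
3. Push the binning syndrome of level $j$ on $I$.

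The decoder reverses these steps. It pops the binning syndrome and decodes level $j$ from $Y'$ and the earlier levels. It then undoes the inner calls in reverse order. Finally, it computes the shaping syndrome, removes the shared bits, and pushes the result. This restores the stack.

Let $\mathrm{Enc}(1,\cdot)$ act on a *frame* of $m$ samples. A completed call never shortens the stack. The unfinished calls hold at most $C_2\max(m,\sqrt n)$ popped bits, for some constant $C_2$. Indeed, the $H_j^{\rm e}$ are summable over $a_j\ge1$, and the sets $I$ shrink geometrically for $a_j<1$. By (17), a completed frame lengthens the stack by at least $cm$ bits.

Start with $\lceil2C_2\sqrt n\rceil$ zeros on the stack. After $t$ samples, use a frame of $\lceil\sqrt n\rceil+\lfloor ct/C_2\rfloor$ samples, or all remaining samples if there are fewer. The stack never runs out. There are $O(\log n)$ frames, and the square roots of their sizes sum to $O(\sqrt n)$. The final stack is the message, and its length is fixed in advance.

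### D. Rate and Distortion

The total number of calls is at most a power of $\log n$. Use independent codes with error parameter $\epsilon/(\log n)^C$, and with $K+1$ in place of $K$. This changes $\xi$ by only a constant factor.

A frame of $m$ samples has at most $C\max(1,a_j^{-1/4})$ calls at level $j$. By (18) and Cauchy-Schwarz, the square-root terms of Theorem 1 sum over the frame to at most
$$C\sqrt{m\xi}\sum\nolimits_j\min(a_j,1/a_j)^{1/8}\le C\sqrt{m\xi}.$$
The terms $\rho$ total $o(\sqrt n)$. By (17), the message length is thus at most
$$n\sum\nolimits_j(H_j^{\rm d}-H_j^{\rm e})+C\sqrt{n\xi}\le\frac n2\log\frac1{\mathcal D}+C'\sqrt{n\xi}.$$

The shared bits in step 1 make the shaping syndromes uniform and independent of the sources and codes. By Theorem 1, except with probability $\epsilon/2$, the encoder's $U^n$ can be coupled to equal a sample from the target law and is decoded correctly.

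Under the target law, outside an event of negligible probability, $\tilde Z^n$ equals a Gaussian vector independent of $Z^n$, and no modulo shift occurs in $\tilde Z^n+\alpha Z^n$. The errors
$$X-\hat X=(1-\alpha^2)Z-\alpha\tilde Z$$
then agree with i.i.d. $\mathcal N(0,\sigma_d^2)$ variables. The chi-square tail bound and the choice of $\sigma_d^2$ give $\Pr[\Delta>\mathcal D]\le\epsilon$.

### E. Converse and Vector Sources

Condition on $Y^n$ and on all randomness of the code. The values of $Z^n$ with $\Delta\le\mathcal D$ lie in $2^{nR}$ balls of radius $\sqrt{n\mathcal D}$. Among sets of a given volume, a centered ball has the largest Gaussian measure. Hence
$$\epsilon\ge\Pr\big[\|Z^n\|^2>n\mathcal D\,2^{2R}\big].$$
For $n^{-K}\le\epsilon\le1/4$, Cramér's moderate deviation theorem gives $\mathcal D2^{2R}\ge1+c\sqrt{\log(1/\epsilon)/n}$. This proves Theorem 3. ∎

The achievability bound extends to jointly Gaussian vectors of fixed dimension at any positive WZ rate. Diagonalize the conditional covariance as in [6, Sec. IV], and apply the scalar code to each component above the reverse-waterfilling level. The other components exceed their mean distortion by $O(\sqrt{\xi/n})$, except with probability $\epsilon/2$. Lowering the level by this order compensates for them.

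## VI. Conclusions

For $n^{-K}\le\epsilon\le1/\log n$, requiring polynomial time increases the rate gap of quadratic Gaussian WZ coding by at most a constant factor. The same holds for binary SW coding and binary-input symmetric channels with positive dispersion. With $o(\sqrt n)$ expected feedback bits, the expected SW excess falls below the square-root order.

The constants and the degree of the polynomial are far too large for short blocks, so the results are asymptotic. Two questions remain open for codes without feedback: whether the factor $\sqrt{\log\log n}$ can be removed for fixed $\epsilon$, and whether polynomial time permits the optimal dispersion constant.
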